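\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand\ha{\hat a}
\newcommand\hb{\hat b}
\newcommand\hp{\hat p}
\newcommand\hs{\hat s}

\title{A short proof of the convergence rate behind the\\
spectral criterion for early stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectra of weight matrices can be used to monitor the training of a
neural network. The spectral criterion of Meng and Yao stops training when a
histogram of the spectrum is far, in $L_1$ distance, from a fitted
Mar\v{c}enko--Pastur (MP) density. Their main theorem says that, for $n$
independent MP observations and $M$ bins, this distance is
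$O_p(n^{-1/3}+1/M+\sqrt{M\log n/n})$. We give a short proof from one
observation: a single translated MP curve, whose area is known exactly, lies
below both the mean histogram and the fitted density. The binning error and
the fitting error are thus bounded in the same step. The proof needs no
derivative estimate, edge expansion, singular integral or concentration
inequality. It also gives more, namely a finite-sample bound of order
$1/M+\sqrt{M/n}$ in expectation, with explicit constants and no logarithm.
\end{abstract}

\noindent\textbf{Keywords:} Weight matrices, Mar\v{c}enko--Pastur law,
Histogram, Early stopping

\section{Introduction}

Random Matrix Theory supplies a reference shape for the spectrum of an
untrained weight matrix, the law of \citet{MP}. \citet{MM} interpreted the
departures from this shape that appear during training, notably heavy tails,
as signs of implicit regularization. The same reference has since been used
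for pruning \citep{BBOS} and for detecting overfitting \citep{PM}.
\citet{MY} built from it an early stopping rule that needs no test data. They
fit an MP density through the smallest and largest observations, and compute
its $L_1$ distance $\hs_n$ to a histogram. Their main theoretical result is
the rate of $\hs_n$ under the null hypothesis, which sets the scale of the
stopping threshold.\footnote{We refer throughout to the arXiv version. The
result is the second proposition of its Section~4.1. It relies on the first
proposition of that section, and both are proved in its Appendix~B. This is
the only earlier proof we have seen.}

The $L_1$ error of histograms is a classical subject \citep{DG,Birge}. Two
features complicate the present problem. The MP density has an unbounded
derivative at its edges, and the density to which the histogram is compared
has random edges. \citet{MY} address the first by isolating the edge bins and
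estimating the derivative on the others. They address the second by splitting
the support into three ranges and integrating a difference of square roots.

Both calculations can be avoided. Two probability densities are close if they
lie above a common function of mass close to one. This is the familiar
minorization idea from coupling theory \citep{Lindvall}. What is new here, to
our knowledge, is the choice of that function: it can be taken from the MP
family itself, so its mass is already known. Our contributions are as follows.
\begin{enumerate}
\item We prove both propositions of \citet{MY} from one deterministic
comparison (Lemma~\ref{lem:main}). About the MP density we use only its
formula and the fact that it integrates to one.
\item The same proof replaces the asymptotic rates by explicit bounds in
expectation, and removes the factor $\sqrt{\log n}$.
\item A few more lines cover bins placed on the observed range of the data
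instead of the unknown support.
\end{enumerate}
For the sampling error of the bin counts we use, and reprove, the standard
Cauchy--Schwarz bound; see for example \citet{BK} and \citet{Canonne}.

Section~\ref{sec:crit} states the results and compares the two proofs.
Appendix~\ref{app:mp} fixes notation for the MP family, and
Appendix~\ref{app:proofs} contains the complete proofs.

\section{Spectral Criterion under the Null Hypothesis}\label{sec:crit}

\subsection{The statistics and their rates}

Fix $0<c<1$ and $\sigma>0$, and put $a=\sigma^2(1-\sqrt c)^2$ and
$b=\sigma^2(1+\sqrt c)^2$. The null hypothesis is that $X_1,\dots,X_n$ are
independent with the MP density
\begin{equation}\label{eq:mp}
p(x)=\frac{\sqrt{(b-x)(x-a)}}{2\pi c\sigma^2x}\,I(a\le x\le b).
\end{equation}
Partition $[a,b]$ into intervals $B_1,\dots,B_M$ of length $h=(b-a)/M$, and
let $N_j$ count the observations in $B_j$. The histogram $\hp_M$ equals
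$N_j/(nh)$ on $B_j$.

Let $\ha=\min_iX_i$ and $\hb=\max_iX_i$. For $n\ge2$ we have
$a\le\ha<\hb\le b$ almost surely. The fitted density $\hp$ is the MP density
with edges $\ha$ and $\hb$, written $p_{\hat c,\hat\sigma^2}$ by \citet{MY}.
With $\|f\|_1=\int_a^b|f(x)|\,dx$, the two statistics are
\[
s_n=\|\hp_M-p\|_1,\qquad \hs_n=\|\hp_M-\hp\|_1 .
\]
Throughout, $K=8/(1-\sqrt c)$. We begin with the case of known parameters.

\begin{proposition}\label{prop:known}
Under the null hypothesis, for all $n\ge1$ and $M\ge1$,
\[
E s_n\le\sqrt{\frac Mn}+\frac KM .
\]
\end{proposition}

See Appendix~\ref{app:known} for the proof. The main result concerns
estimated parameters.

\begin{proposition}\label{prop:main}
Under the null hypothesis, for all $n\ge2$ and $M\ge1$,
\begin{equation}\label{eq:main}
E\hs_n\le\sqrt{\frac Mn}+K\left(\frac1M+\frac4{\sqrt n}\right).
\end{equation}
In particular, for every sequence $M=M_n$, as $n\to\infty$,
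\begin{equation}\label{eq:MY}
\hs_n=O_p\left(\frac1{n^{1/3}}+\frac1M+\sqrt{\frac{M\log n}{n}}\right).
\end{equation}
\end{proposition}

See Appendix~\ref{app:main} for the proof. Statement \eqref{eq:MY} is the
theorem of \citet{MY}, under the same hypotheses. Their companion rate
$s_n=O_p(1/M+\sqrt{M\log n/n})$ follows from Proposition~\ref{prop:known} by
Markov's inequality.

The bins above depend on the unknown $a$ and $b$. The following variant,
proved in Appendix~\ref{app:range}, depends on the data alone. It is not
needed for the two propositions.

\begin{corollary}\label{cor:range}
Let $n\ge3$, and let $\tilde p_M$ be the histogram on a partition of
$[\ha,\hb]$ into $M$ intervals of equal length. Under the null hypothesis,
$E\|\tilde p_M-\hp\|_1$ is at most the right side of \eqref{eq:main} plus
$4/n$.
\end{corollary}

\begin{remark}
The spectral criterion uses $M=2\lfloor n^{1/3}\rfloor$ and the threshold
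$s_*=C\sqrt{\log n}/n^{1/3}$. For this $M$, \eqref{eq:main} gives
$E\hs_n=O(n^{-1/3})$. Hence $P(\hs_n>s_*)\to0$ for every fixed $C>0$, which
does not follow from \eqref{eq:MY} alone. Our constants are too large to
replace the simulations by which $C$ is chosen in practice.
\end{remark}

\subsection{Comparison with the original proof}

Let $\bar p=E\hp_M$ be the mean histogram. Binning moves a point by at most
$h$, while fitting moves the edges by $\ha-a$ and $b-\hb$. Let $\delta$ bound
all three. If each factor $b-x$, $x-a$ and $x$ in \eqref{eq:mp} is changed by
$\delta$ in the unfavourable direction, the result lies below both $\bar p$
and $\hp$. It is also a multiple of a translated MP density, so its area can
be read off. Table~\ref{tab:cmp} shows what this observation replaces.

\begin{table}[htbp]
\centering\small
\caption{The steps of the two proofs.}\label{tab:cmp}
\medskip
\begin{tabular}{p{0.16\textwidth}p{0.44\textwidth}p{0.29\textwidth}}
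\toprule
Quantity & \citet{MY} & This paper\\
\midrule
Binning error & Separate edge bins, bin-by-bin bound on $p'$, summation
& One minorant (Lemma~\ref{lem:main})\\[2pt]
Fitting error & Convergence of the normalizing constant, three ranges of
integration, singular integrals & The same minorant\\[2pt]
Sample extremes & Asymptotics of $p$ at the edges
& Inclusion of supports\\[2pt]
Bin counts & Bernstein's inequality, union bound, passage from $L_\infty$ to
$L_1$ & Cauchy--Schwarz (standard)\\
\bottomrule
\end{tabular}
\end{table}

The binning error could also be handled by the usual bound for densities of
bounded variation. That route requires an estimate of the variation of $p$,
and leaves the fitting error to a second argument. Lemma~\ref{lem:main} makes
both unnecessary.

\section{Conclusion}

The null rate of the spectral criterion follows from pointwise comparisons
within the MP family and the variance of a binomial count. Like the theorem of
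\citet{MY}, our results concern independent observations and bins of equal
width. They make no claim about the dependent eigenvalues of an actual weight
matrix, or about the equal-count bins and spike removal used in the algorithms
of that paper. Lemma~\ref{lem:main} is deterministic, so an extension to
dependent observations in $[a,b]$ would only require new bounds on the bin
counts and the two extremes.

\appendix

\section{Preliminaries on the MP Law}\label{app:mp}

We index the MP family by its edges. For $0<u<v$, put
\[
g_{u,v}(x)=\frac{\sqrt{(v-x)(x-u)}}{x}\,I(u\le x\le v),
\qquad Z_{u,v}=\frac\pi2\bigl(\sqrt v-\sqrt u\bigr)^2 .
\]
Every such pair $(u,v)$ is the pair of edges of exactly one density of the
form \eqref{eq:mp}. Its parameters $c',\sigma'$ solve
$\sqrt v+\sqrt u=2\sigma'$ and $\sqrt v-\sqrt u=2\sigma'\sqrt{c'}$, so
$2\pi c'\sigma'^2=Z_{u,v}$. This density is therefore
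$f_{u,v}=g_{u,v}/Z_{u,v}$, and the fact that MP densities have total mass one
\citep{MP} reads
\begin{equation}\label{eq:mass}
\int g_{u,v}=Z_{u,v}.
\end{equation}
In this notation $p=f_{a,b}$ and $\hp=f_{\ha,\hb}$. We write $Z=Z_{a,b}$.

\section{Technical Proofs}\label{app:proofs}

Let $\pi_j=\int_{B_j}p$. The mean histogram $\bar p$ is the probability
density equal on $B_j$ to $\pi_j/h$, the average of $p$ over that bin.

\begin{lemma}\label{lem:main}
If $a\le u<v\le b$ and $\delta\ge\max\{h,\ u-a,\ b-v\}$, then
\[
\|\bar p-f_{u,v}\|_1\le\frac{K\delta}{b-a}.
\]
\end{lemma}

\begin{proof}
The left side is at most $2$ and $K>8$, so we may assume $2\delta<b-a$. Define
\[
\ell(x)=\frac{\sqrt{(b-\delta-x)(x-a-\delta)}}{Z\,(x+\delta)}\,
I(a+\delta\le x\le b-\delta)
=\frac{g_{a+2\delta,\,b}(x+\delta)}{Z}.
\]
Take $x\in[a+\delta,b-\delta]$. Every $y$ in the bin of $x$ has
$|y-x|\le\delta$, so
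\[
b-y\ge b-\delta-x,\qquad y-a\ge x-a-\delta,\qquad Zy\le Z(x+\delta).
\]
Thus $p(y)\ge\ell(x)$, and averaging over $y$ gives $\bar p(x)\ge\ell(x)$.
Likewise $f_{u,v}(x)\ge\ell(x)$, because
\[
v-x\ge b-\delta-x,\qquad x-u\ge x-a-\delta,\qquad Z_{u,v}\,x\le Z(x+\delta).
\]
So both densities lie above $\ell$ everywhere. By \eqref{eq:mass},
$\int\ell=r^2$ with $r=(\sqrt b-\sqrt{a+2\delta})/(\sqrt b-\sqrt a)$. Hence
\[
\|\bar p-f_{u,v}\|_1\le\int(\bar p-\ell)+\int(f_{u,v}-\ell)
=2(1-r^2)\le4(1-r).
\]
Finally, $\sqrt{a+2\delta}-\sqrt a\le\delta/\sqrt a$ gives
\[
4(1-r)\le\frac{4\delta}{\sqrt a\,(\sqrt b-\sqrt a)}
=\frac{4(\sqrt b+\sqrt a)}{\sqrt a}\cdot\frac{\delta}{b-a}
=\frac{K\delta}{b-a}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:known}}\label{app:known}

The frequency $N_j/n$ has mean $\pi_j$ and variance at most $\pi_j/n$. Using
the Cauchy--Schwarz inequality twice,
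\begin{equation}\label{eq:counts}
E\|\hp_M-\bar p\|_1=\sum_{j=1}^M E\left|\frac{N_j}n-\pi_j\right|
\le\sum_{j=1}^M\sqrt{\frac{\pi_j}n}\le\sqrt{\frac Mn}.
\end{equation}
Lemma~\ref{lem:main} with $(u,v,\delta)=(a,b,h)$ gives
$\|\bar p-p\|_1\le K/M$. Add the two bounds.\qed

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

Let $[u,v]\subset[a,b]$ have length $t(b-a)$, with $0<t\le1$. Since
$g_{a,b}\ge g_{u,v}$ and $\sqrt v+\sqrt u\le2\sqrt b$, identity
\eqref{eq:mass} gives
\[
\int_u^v p\ \ge\ \frac{Z_{u,v}}Z
=\left(t\,\frac{\sqrt b+\sqrt a}{\sqrt v+\sqrt u}\right)^2\ge\frac{t^2}4 .
\]
So $[u,v]$ contains no observation with probability at most $e^{-nt^2/4}$.
Taking $u=a$, and then $v=b$, shows that each of $(\ha-a)/(b-a)$ and
$(b-\hb)/(b-a)$ exceeds $t$ with at most this probability. Each therefore has
mean at most
\[
\int_0^\infty e^{-nt^2/4}\,dt=\sqrt{\frac\pi n}\le\frac2{\sqrt n}.
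\]
Now apply Lemma~\ref{lem:main}, for each realization of the sample, with
$(u,v)=(\ha,\hb)$ and $\delta=h+(\ha-a)+(b-\hb)$. Together with
\eqref{eq:counts}, this yields
\[
E\hs_n\le E\|\hp_M-\bar p\|_1+\frac{K\,E\delta}{b-a}
\le\sqrt{\frac Mn}+K\left(\frac1M+\frac4{\sqrt n}\right).
\]
This is \eqref{eq:main}. Since $n^{-1/2}\le n^{-1/3}$, and $\log n\ge1$ for
$n\ge3$, Markov's inequality gives \eqref{eq:MY}.\qed

\subsection{Proof of Corollary~\ref{cor:range}}\label{app:range}

Given $(\ha,\hb)$, the other $n-2$ observations are independent with density
$q=p\,I_{[\ha,\hb]}/\int_{\ha}^{\hb}p$. Let $\bar q$ be the density obtained
by averaging $q$ over each new bin, and keep $\delta$ as in
Appendix~\ref{app:main}. The new bins have length at most $h$, they cover
$[a+\delta,b-\delta]$, and $q\ge p$ on them. So the proof of
Lemma~\ref{lem:main} applies with $\bar q$ in place of $\bar p$, and
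$\|\bar q-\hp\|_1\le K\delta/(b-a)$.

Write $\tilde p_M=\frac{n-2}nH+\frac2nH'$, where $H'$ is the histogram of the
two extremes and $H$ is that of the other observations. We apply
\eqref{eq:counts} conditionally to $H$, and use $\|H'-\bar q\|_1\le2$, to get
\[
E\|\tilde p_M-\bar q\|_1\le\frac{n-2}n\sqrt{\frac M{n-2}}+\frac4n
\le\sqrt{\frac Mn}+\frac4n .
\]
The triangle inequality and the bound on $E\delta$ from
Appendix~\ref{app:main} finish the proof.\qed

\end{document}
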